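# A strong nonlinear ergodic theorem for asymptotically nonexpansive mappings in complete Euclidean buildings

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove that Baillon's nonlinear ergodic theorem holds, with convergence in the metric, in every complete Euclidean building, locally compact or not. If finitely many commuting asymptotically nonexpansive self-mappings of a closed convex subset have a bounded orbit, then the barycenters of that orbit over growing cubes converge to a common fixed point, uniformly in the position of the cubes. The asymptotic constants need not be summable. Barycenters with nonnegative almost periodic weights also converge. For nonexpansive mappings, the number of fluctuations of the unweighted means that exceed $\varepsilon$ times the diameter of the orbit is bounded in terms of $\varepsilon$, the number of mappings and the Weyl group. We apply the theorem to bounded proximal SP-iterations with nonexpansive mappings and constant parameters, without assuming a common solution. An example shows that strong convergence can fail in a two-dimensional CAT(0) space.

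**Keywords** Nonlinear ergodic theorem · Asymptotically nonexpansive mapping · Common fixed point · Euclidean building · Proximal point algorithm

**Mathematics Subject Classification (2020)** 47H25 · 47H09 · 47H10 · 51E24

## 1 Introduction

The proximal point algorithm of Martinet [1] and Rockafellar [2] was carried over to complete CAT(0) spaces by Bačák [3], and has since been combined with many fixed point iterations. In the absence of local compactness, the usual conclusion is Δ-convergence, the metric counterpart of weak convergence.

Let $C$ be a nonempty closed convex subset of a complete CAT(0) space $(X,d)$. A mapping $T:C\to C$ is called:

(1) *nonexpansive* if it is $1$-Lipschitz;

(2) *asymptotically nonexpansive* if $T^n$ is $(1+\nu_n)$-Lipschitz for each $n\ge1$, where $0\le\nu_n\to0$.

For a proper convex lower semi-continuous function $f$ on $C$, let $J_\lambda x$ be the minimizer of $f+\frac1{2\lambda}d^2(\cdot,x)$. In 2018, Pakkaranang, Kumam and Cho [4] studied the *proximal SP-iteration*

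$$
\begin{cases}
z_n=J_{\lambda_n}x_n,\\
w_n=(1-\alpha_n)z_n\oplus\alpha_nR^nz_n,\\
y_n=(1-\beta_n)w_n\oplus\beta_nS^nw_n,\\
x_{n+1}=(1-\gamma_n)y_n\oplus\gamma_nT^ny_n.
\end{cases}\tag{1.1}
$$

They assume a common solution and $\sum\nu_n<\infty$. For strong convergence they also require an error bound or semi-compactness. Their motivating spaces include spiders, booklets, metric trees and Bruhat–Tits buildings, all of which are convex subsets of Euclidean buildings. We ask whether the geometry of these spaces, by itself, makes averages of the powers of a mapping converge strongly. Some averaging is needed: Lytchak and Petrunin [5] showed that even cyclic projections in a product of two tripods need not converge.

In 1975, Baillon [6] proved that the Cesàro means of a bounded nonexpansive orbit in a Hilbert space converge weakly to a fixed point. Extensions to asymptotically nonexpansive mappings and to semigroups are due to Hirano and Takahashi [7] and Rodé [8]. The convergence is strong for odd mappings [9], but it need not be strong even for firmly nonexpansive ones [10].

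In a CAT(0) space there are two standard substitutes for the Cesàro mean (see [11]). The *Karcher mean* is

$$
\sigma_n=\arg\min_{z\in X}\sum_{k=0}^{n-1}d^2(T^kx,z),\tag{1.2}
$$

and the *inductive mean* is given by

$$
u_1=x,\qquad u_{n+1}=\tfrac n{n+1}u_n\oplus\tfrac1{n+1}T^nx.\tag{1.3}
$$

Ahmadi Kakavandi [12] and Khatibzadeh and Pouladi [13] obtained Δ-convergence theorems for barycentric means. The proofs known to us use the condition $(\overline{Q_4})$, which says that all sets $\{z:d(z,a)\le d(z,b)\}$ are convex. This already fails in a booklet with three pages. Khatibzadeh and Pouladi [14] also proved convergence of (1.2) in locally compact spaces, using the almost periodicity of orbits. In a building with infinite branching, such as that of $SL_n(\mathbb C((t)))$, a bounded orbit may have no convergent subsequence.

We prove that in every complete Euclidean building both (1.2) and (1.3) converge strongly to a fixed point, whenever $T$ is asymptotically nonexpansive and the orbit is bounded. To our knowledge, even Δ-convergence was not known in this generality. For Karcher means we also treat finitely many commuting mappings and almost periodic weights (Theorem 3.4). For nonexpansive mappings we obtain a uniform bound on fluctuations (Theorem 3.5), of the kind known for linear operators [15].

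The proof has two parts. First, moving barycenters form a slowly varying approximate orbit. This follows an idea used by Bruck [16] in Banach spaces. Second, if that orbit kept moving, its convex hull would contain Euclidean balls of increasing dimension, eventually exceeding the rank. The second part uses a property of retractions found by Lang and Schlichenmaier [17] (see also [18]), and is related to the study of convex sets through their flat pieces in [19]. We state the central estimate in a finitary form, in the spirit of [20].

## 2 Preliminaries

We refer to [21] for CAT(0) geometry. For $t\in[0,1]$,

$$
d^2((1-t)x\oplus ty,z)\le(1-t)d^2(x,z)+td^2(y,z)-t(1-t)d^2(x,y).\tag{2.1}
$$

In a complete CAT(0) space, the projection $P_H$ onto a nonempty closed convex set $H$ is nonexpansive, and taking the closed convex hull does not increase the diameter. Put $\mathrm{co}_0Y=Y$, and let $\mathrm{co}_{j+1}Y$ be the union of the segments with endpoints in $\mathrm{co}_jY$. A *$t$-chain* is a finite sequence whose consecutive terms are at distance at most $t$.

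A finite sum $F=\sum a_id^2(p_i,\cdot)$, with $a_i\ge0$ and $a=\sum a_i>0$, has a unique minimizer $b$, called the *barycenter*. It lies in the closed convex hull of the $p_i$, and

$$
F(z)\ge F(b)+a\,d^2(z,b)\qquad(z\in X).\tag{2.2}
$$

The barycenter of a probability measure is $1$-Lipschitz for the Wasserstein distance $W_1$. These facts are in [11].

**Lemma 2.1** *Let $H$ be a convex set of diameter at most $1$ in a CAT(0) space, let $0<e\le1$, and let $U:H\to H$ be $(1+e)$-Lipschitz. If $U$ moves each point of $Y\subset H$ by at most $e$, then it moves each point of $\mathrm{co}_1Y$ by at most $3\sqrt e$.*

*Proof* Let $z=(1-t)x\oplus ty$ with $x,y\in Y$, and put $a=d(x,y)$. Then $d(Uz,x)\le ta+2e$ and $d(Uz,y)\le(1-t)a+2e$. By (2.1), $d^2(Uz,z)\le8t(1-t)ae+4e^2\le6e$. □

From now until the end of Section 3, $X$ is a complete Euclidean building in the sense of Kleiner and Leeb [22]. It need not be discrete, thick or locally compact. Its *apartments* are convex subsets isometric to $\mathbb R^\ell$, where $\ell\ge1$ is the *rank*. We write $W$ for its finite Weyl group, as a reflection group on $\mathbb R^\ell$, and put $N=|W|$. Euclidean factors are regarded as products of lines. We use the following standard facts [22, Sections 3 and 4], [23, Section 1].

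(B1) Every segment lies in an apartment. The boundary at infinity $\partial A$ of an apartment $A$ is a union of $N$ closed chambers.

(B2) For $y\in X$ and a chamber $c$ at infinity, the union $V(y,c)$ of the rays from $y$ to the points of $c$ is a closed convex cone in some apartment. It is isometric to the model Weyl cone.

(B3) The space of directions $\Sigma_x$ is a spherical building. The directions of an apartment through $x$ form an apartment of $\Sigma_x$. The directions of $V(x,c)$ form a chamber of $\Sigma_x$, naturally isometric to $c$. In a spherical building, any point and any chamber lie in a common apartment, and every point has an antipode in every apartment.

(B4) If $c\subset\partial A$, there is a retraction $\rho_c:X\to A$ which maps each $V(y,c)$ isometrically onto $V(\rho_cy,c)$, preserving the endpoints of rays.

Fix a unit vector $\xi$ and $\kappa\in(0,1]$ such that the model Weyl cone contains the closed ball of radius $\kappa$ about $\xi$. Put $\Lambda=(8/\kappa)^N$. These constants depend only on $W$. A *flat $j$-ball* is a closed ball in a $j$-dimensional affine subspace of an apartment.

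**Lemma 2.2** [24] *If finitely many closed convex sets cover a Euclidean ball of radius $r$, then their inradii add up to at least $r$.*

**Lemma 2.3** *Let $B$ be a flat $j$-ball of radius $r$ in an apartment $A$, and let $y\in X$. For some chamber $c\subset\partial A$, the set $B\cap V(y,c)$ contains a flat $j$-ball of radius $r/N$.*

*Proof* Let $z\in A\setminus\{y\}$. By (B3), the direction from $z$ to $y$ has an antipode among the directions of $A$. So $[y,z]$ extends inside $A$ to a geodesic ray, and $z\in V(y,c)$ for some $c\subset\partial A$. Thus the $N$ closed convex sets $B\cap V(y,c)$ cover $B$, and Lemma 2.2 applies. □

For a single chamber, the next lemma is essentially contained in [17, 18]. We need all chambers of $\partial A$ at once.

**Lemma 2.4** *Let $A$ be an apartment, $p\in A$ and $e>0$. Let $\Gamma\subset X$ be connected. Suppose that for each $y\in\Gamma$ there is a chamber $c\subset\partial A$ with $d(\rho_cy,p)\le e$. Then $\operatorname{diam}\Gamma\le\Lambda e$.*

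*Proof* Fix $c$, and write $\xi$ also for the corresponding point of $c$ and unit vector of $A$.

We first show that the unit speed ray from $y'$ to $\xi$ enters $V=V(y,c)$ by time $d(y,y')/\kappa$. Let $x\notin V$ lie on this ray, and put $x'=P_Vx$. For $\chi\in c$, the ray from $x'$ to $\chi$ lies in $V$, so $\angle_{x'}(x,\chi)\ge\pi/2$. The angles at $x$ and $x'$ of the ideal triangle $xx'\chi$ add up to at most $\pi$. Hence $\angle_x(x',\chi)\le\pi/2$.

By (B3), the direction $u$ from $x$ to $x'$ and the chamber of $V(x,c)$ lie in one unit sphere. There $u$ has nonnegative inner product with every vector of the Weyl cone, in particular with $\xi-\kappa u$. So $\cos\angle_x(x',\xi)\ge\kappa$. By the first variation formula, the distance to $V$ decreases along the ray at rate at least $\kappa$ until it vanishes.

Next put $Y_c=\{y:d(\rho_cy,p)\le e\}$ and let $t\ge e$. We show that $t$-chains in $Y_c$ have diameter at most $6t/\kappa$. Put $p^*=p+(2t/\kappa)\xi$. For consecutive terms $y,y'$, let $v$ be the point at time $t/\kappa$ on the ray from $y'$ to $\xi$. Then $V(v,c)\subset V(y,c)\cap V(y',c)$. The vector

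$$
p^*-\rho_cv=(p-\rho_cy')+(t/\kappa)\xi
$$

lies in the Weyl cone, so $V(v,c)$ contains a $\rho_c$-preimage of $p^*$. By (B4), it is the only such preimage in $V(y,c)$, and also the only one in $V(y',c)$. Hence this point is the same for the whole chain. Its distance from each term $y$ is $d(\rho_cy,p^*)\le3t/\kappa$, which gives the bound.

Finally, we show by induction that, for $t\ge e$, every $t$-chain in a union of $i$ of the sets $Y_c$ has diameter at most $((8/\kappa)^i-2)t$. The case $i=1$ follows from the above. Put $a=(8/\kappa)^i$ and add one more set $Y_c$. Runs of terms outside $Y_c$ have diameter at most $(a-2)t$. So the terms in $Y_c$, if there are any, form an $at$-chain, and every term is within $(a-1)t$ of one of them. The diameter is therefore at most

$$
6at/\kappa+2(a-1)t\le(8a/\kappa-2)t.
$$

Any two points of $\Gamma$ are joined by an $e$-chain in $\Gamma$, so the lemma follows. □

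## 3 Convergence theorems

### 3.1 Almost Fejér monotone chains

For a flat ball $B$, let $D_B(y,y')$ be the mean value over $z\in B$ of $|d(y,z)-d(y',z)|$. The next lemma says that a motion which is not detected by distances to $B$ creates a new dimension.

**Lemma 3.1** *For $r,\delta\in(0,1]$ there are $\theta,r'\in(0,1]$, depending only on $r$, $\delta$ and $W$, with the following property. Let $B$ be a flat $j$-ball of radius $r$, where $j\ge1$, and let $\Gamma$ be a connected set such that*

$$
\operatorname{diam}\Gamma\ge\delta,\qquad\operatorname{diam}(B\cup\Gamma)\le1,\qquad D_B(y,y')\le\theta\quad(y,y'\in\Gamma).
$$

*Then $j<\ell$, and $\mathrm{co}_1(B\cup\Gamma)$ contains a flat $(j+1)$-ball of radius $r'$.*

*Proof* Put

$$
e=\frac\delta{4\Lambda},\qquad a=\frac r{N^2},\qquad\theta=\frac{ae}{(\ell+2)N^{2\ell}},\qquad r'=\frac{ae}6.
$$

Let $A$ be an apartment containing $B$. Let $\Pi\subset A$ be the affine span of $B$, and let $P:A\to\Pi$ be the orthogonal projection.

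Fix $y_0\in\Gamma$. Lemma 2.3 gives a chamber $c_0\subset\partial A$ and a $j$-ball $B'\subset B\cap V(y_0,c_0)$ of radius $r/N$. For each $y\in\Gamma$, it then gives a chamber $c(y)\subset\partial A$ and a $j$-ball $B_y\subset B'\cap V(y,c(y))$ of radius $a$. Put $p=\rho_{c_0}y_0$ and $p_y=\rho_{c(y)}y$. By (B4),

$$
d^2(y,z)-d^2(y_0,z)=|p_y-z|^2-|p-z|^2\qquad(z\in B_y).
$$

The mean absolute value of the left side over $B_y$ is at most $2N^{2j}\theta$. The right side is affine on $\Pi$, with gradient $2(Pp-Pp_y)$.

An affine function with gradient $v$ has mean absolute value at least $a|v|/(j+2)$ on a $j$-ball of radius $a$. Indeed, central symmetry reduces this to the case in which the function vanishes at the center, and on the unit ball $|z_1|\ge z_1^2$, whose mean is $1/(j+2)$. We conclude that

$$
|Pp_y-Pp|\le e\qquad(y\in\Gamma).
$$

If also $|p_y-Pp_y|\le e$ for all $y\in\Gamma$, then Lemma 2.4, applied at $Pp$, would give $\operatorname{diam}\Gamma\le2e\Lambda=\delta/2$. So there is $y\in\Gamma$ with $|p_y-Pp_y|>e$. In particular, $j<\ell$.

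The union of the segments from $y$ to $B_y$ lies in $V(y,c(y))$, hence in an apartment. By (B4), it is isometric to the Euclidean convex hull of $B_y\cup\{p_y\}$. Let $z_0$ be the center of $B_y$, so that $|p_y-z_0|\le1$. The point $z_0+\frac a2(p_y-z_0)$ has height greater than $ae/2$ over $\Pi$, and its projection is within $a/2$ of $z_0$. The hull therefore contains a right circular cone whose height and base radius are both $ae/2$. Such a cone contains a $(j+1)$-ball of radius $ae/6$. □

**Lemma 3.2** *For $\delta\in(0,1]$ there are $\zeta>0$ and an integer $I$, depending only on $\delta$ and $W$, with the following property. Let $Y_1,\dots,Y_I$ be $\zeta$-chains whose union has diameter at most $1$. Suppose that, for each $i<I$,*

$$
d(y',z)\le d(y,z)+\zeta\tag{3.1}
$$

*whenever $y$ precedes $y'$ in the concatenation of $Y_1,\dots,Y_i$ and $z\in\mathrm{co}_\ell(Y_{i+1}\cup\dots\cup Y_I)$. Then some $Y_i$ has diameter less than $\delta$.*

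*Proof* Put $r_1=\delta/2$. For $1\le j\le\ell$, let $\theta_j$ and $r_{j+1}$ be given by Lemma 3.1 for $r_j$ and $\delta$. Put

$$
\theta=\min_j\theta_j,\qquad\zeta=\theta/4,\qquad h=\lceil2/\theta\rceil,\qquad I=\ell h+1.
$$

Suppose that every $Y_i$ has diameter at least $\delta$. Let $Z_j$ be the union of the last $(j-1)h+1$ chains. We construct flat $j$-balls $B_j\subset\mathrm{co}_jZ_j$ of radius $r_j$. For $B_1$, take a piece of length $\delta$ of a segment joining two points of $Y_I$.

Given $B_j$ with $j\le\ell$, concatenate the $h$ chains that immediately precede those forming $Z_j$. Fix $z\in B_j$. By (3.1), along this concatenation $d(\cdot,z)$ exceeds its running minimum by at most $\zeta$. Let $\Delta_i(z)$ be the decrease of the running minimum along $Y_i$. The sum of these $h$ numbers is at most $1$. Hence, for one of the $h$ chains, the mean of $\Delta_i$ over $B_j$ is at most $1/h$.

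Let $\Gamma\subset\mathrm{co}_1Y_i$ be the polygonal path through this chain. Each of its points is within $\zeta/2$ of a vertex, so the oscillation of $d(\cdot,z)$ on $\Gamma$ is at most $\Delta_i(z)+2\zeta$. Thus

$$
D_{B_j}(y,y')\le1/h+2\zeta\le\theta\qquad(y,y'\in\Gamma).
$$

Lemma 3.1 shows that $j<\ell$ and provides $B_{j+1}\subset\mathrm{co}_{j+1}Z_{j+1}$. At $j=\ell$ this is a contradiction. □

### 3.2 A finitary ergodic theorem

Let $C\subset X$ be closed and convex, let $T_1,\dots,T_s:C\to C$ commute, and fix $x\in C$. Write $\mathbb N=\{0,1,\dots\}$ and $\mathbf 1=(1,\dots,1)$, and let $|m|$ be the maximum norm on $\mathbb Z^s$. For $m\in\mathbb N^s$ put

$$
T^m=T_1^{m_1}\cdots T_s^{m_s},\qquad x_m=T^mx.
$$

We assume that the orbit $\{x_m\}$ has finite diameter $D$, and denote its closed convex hull by $H$.

A *mean* is a finitely supported probability measure $\mu$ on $\mathbb N^s$. We extend it by zero to $\mathbb Z^s$ and measure its lack of invariance by

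$$
\tau(\mu)=\max_{1\le i\le s}\frac12\sum_{m\in\mathbb Z^s}|\mu(m)-\mu(m-e_i)|,
$$

where $e_1,\dots,e_s$ is the standard basis. The uniform measure on a cube $k+Q_L$, where $Q_L=\{0,\dots,L-1\}^s$, has $\tau=1/L$. For $\varphi:\mathbb N^s\to[0,1]$ and $m\in\mathbb N^s$, telescoping gives

$$
\Big|\sum_k\mu(k)\big(\varphi(k+m)-\varphi(k)\big)\Big|\le s|m|\tau(\mu).\tag{3.2}
$$

Given a *weight* $\omega:\mathbb N^s\to[0,M]$, define

$$
F_\mu(z)=\sum_m\mu(m)\omega(m)d^2(x_m,z).
$$

We call these data *$(\eta,g)$-regular*, where $\eta>0$ and $g\ge1$, if:

(R1) for each $m\in\mathbb N^s$ there is $m'\in\mathbb N^s$ with $|m-m'|\le g$ such that $T^{m'}$ is $(1+\eta)$-Lipschitz and $\sup_k|\omega(k+m')-\omega(k)|\le\eta$;

(R2) the average of $\omega$ over every cube of side at least $g$ is at least $1$.

Nonexpansive mappings with $\omega\equiv1$ are $(\eta,1)$-regular for every $\eta$.

**Theorem 3.3** *For every $\varepsilon>0$ there are $\eta>0$ and an integer $K$, depending only on $\varepsilon$, $s$, $M$ and $W$, with the following property. Suppose that the data are $(\eta,g)$-regular, and let $n_0,\dots,n_K$ be integers with $n_0\ge g$ and $n_{j+1}\ge2n_j$. Then there are $j<K$ and $q\in H$ such that*

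$$
F_\mu(z)\ge F_\mu(q)+d^2(z,q)-\varepsilon^2D^2\qquad(z\in H)\tag{3.3}
$$

*for every mean $\mu$ supported in $[0,n_{j+1}]^s$ with $\tau(\mu)\le1/n_j$. In particular, every minimizer of such an $F_\mu$ on $H$ is within $\varepsilon D$ of $q$.*

*Proof* The case $D=0$ is trivial, so we rescale to $D=1$. Constants in $O(\cdot)$ depend only on $s$ and $M$.

The parameters are chosen in the following order. First, $\delta\in(0,1]$ is small in terms of $\varepsilon,s,M$. Then $\zeta$ and $I$ are given by Lemma 3.2, and $J=5I+3$. Next, $\eta\le\min\{\delta,1/3\}$ is small in terms of $\zeta,\ell,s,M$. Finally, $K$ is large in terms of $\eta,J,M$.

*Step 1: moving barycenters.* For $L\ge g/\eta$, let $F_{k,L}$ be the function $F_\mu$ for the uniform measure on $k+Q_L$. Let $b_{k,L}\in H$ be its minimizer and $v_{k,L}\in[0,M]$ its minimum. By (R2), inequality (2.2) holds for $F_{k,L}$ with $1$ in place of $a$. Comparing cubes and using (3.2), we have on $H$

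$$
|F_{k,L}-F_{k',L}|=O(|k-k'|/L),\qquad\Big|F_\mu-\sum_k\mu(k)F_{k,L}\Big|=O(L\tau(\mu)).\tag{3.4}
$$

For each $m$, fix $m'$ as in (R1) and put $U_m=P_HT^{m'}|_H$. This self-mapping of $H$ is $(1+\eta)$-Lipschitz and sends $x_k$ to $x_{k+m'}$. By (R1) and (3.4),

$$
F_{k+m,L}(U_mz)\le F_{k,L}(z)+O(\eta)\qquad(z\in H).
$$

Taking $z=b_{k,L}$ and using (2.2), we get

$$
v_{k+m,L}+d^2(U_mb_{k,L},b_{k+m,L})\le v_{k,L}+O(\eta)\qquad(k,m\in\mathbb N^s).\tag{3.5}
$$

*Step 2: choice of scales.* Thin out the sequence $(n_j)$ so that its first term is at least $g/\eta$ and its consecutive ratios are at least $1/\eta$. Color each pair $L<L'$ of remaining terms by $\lfloor v_{L'\mathbf 1,L}/\eta\rfloor$. There are at most $M/\eta+1$ colors. For $K$ large, Ramsey's theorem gives terms $L_0<\dots<L_J$ all of whose pairs have the same color.

For $k\in[L_{i+1},L_J]^s$, inequality (3.5) places $v_{k,L_i}$ between $v_{L_J\mathbf 1,L_i}$ and $v_{L_{i+1}\mathbf 1,L_i}$, up to $O(\eta)$. So there is a number $v$ such that

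$$
v_{k,L_i}=v+O(\eta)\qquad(0\le i<J,\ k\in[L_{i+1},L_J]^s).\tag{3.6}
$$

Put $y_k=b_{k,L_0}$. By (2.2) and (3.4),

$$
d(y_k,y_{k'})=O(\sqrt\eta)\qquad(|k-k'|\le1).\tag{3.7}
$$

By (3.5) and (3.6),

$$
d(U_my_k,y_{k+m})=O(\sqrt\eta)\qquad(m\in\mathbb N^s,\ \ k,\,k+m\in[L_1,L_J]^s).\tag{3.8}
$$

*Step 3: late barycenters are almost fixed.* We claim that, for $0\le j\le J-4$,

$$
d(U_my_k,y_k)=O(\sqrt\eta)\qquad(m\in[0,L_j]^s,\ k\in[L_{j+3},L_{J-1}]^s).\tag{3.9}
$$

Put $L=L_{j+1}$, $k^*=L_{j+2}\mathbf 1$ and $b=b_{k^*,L}$. Let $\mathbb E$ denote the average over $l\in k^*+Q_L$. By (3.4) and (2.2),

$$
v_{k^*,L}=\mathbb E\,F_{l,L_0}(b)+O(\eta)\ge\mathbb E\big[v_{l,L_0}+d^2(y_l,b)\big]-O(\eta).
$$

So $\mathbb E\,d^2(y_l,b)=O(\eta)$ by (3.6). Since $|m|/L\le\eta$, inequality (3.2) also gives $\mathbb E\,d^2(y_{l+m},b)=O(\eta)$. Hence $d(y_l,y_{l+m})=O(\sqrt\eta)$ for some $l\in k^*+Q_L$.

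Now $k-l\in\mathbb N^s$, and $l$, $l+m$, $k$, $k+m$ all lie in $[L_1,L_J]^s$. Apply $U_{k-l}$ to $y_l$ and $y_{l+m}$. By (3.8), $d(y_k,y_{k+m})=O(\sqrt\eta)$. One more use of (3.8) gives (3.9).

*Step 4: a box on which the barycenters hardly move.* For $1\le i\le I$, put $R_i=[L_{5i},L_{5i+2}]^s$ and $q_i=y_{L_{5i}\mathbf 1}$. We claim that, for some $i$,

$$
d(y_k,q_i)<\delta\qquad(k\in R_i).\tag{3.10}
$$

Otherwise, for each $i$, join $L_{5i}\mathbf 1$ to an index violating (3.10) by a coordinatewise nondecreasing lattice path. Let $Y_i$ be the image of this path under $k\mapsto y_k$. Then $\operatorname{diam}Y_i\ge\delta$, and by (3.7) $Y_i$ is a $\zeta$-chain when $\eta$ is small.

Let $i<I$, and let $k$ precede $k'$ in the concatenation of the first $i$ paths. Then $m=k'-k\in[0,L_{5i+2}]^s$. By (3.9) with $j=5i+2$, the mapping $U_m$ moves each point of $Y_{i+1}\cup\dots\cup Y_I$ by $O(\sqrt\eta)$. Applying Lemma 2.1 $\ell$ times, we see that for small $\eta$ it moves each $z\in\mathrm{co}_\ell(Y_{i+1}\cup\dots\cup Y_I)$ by at most $\zeta/2$. By (3.8), again for small $\eta$,

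$$
d(y_{k'},z)\le d(y_{k'},U_my_k)+(1+\eta)d(y_k,z)+d(U_mz,z)\le d(y_k,z)+\zeta.
$$

This contradicts Lemma 3.2 and proves the claim.

*Step 5: conclusion.* Fix $i$ as in (3.10) and put $q=q_i$. For $k\in R_i$ and $z\in H$, inequality (2.2) gives

$$
F_{k,L_0}(z)\ge F_{k,L_0}(q)+d^2(z,q)-O(\delta).\tag{3.11}
$$

For all other $k$, this holds with $O(1)$ in place of $O(\delta)$.

Choose $j$ with $n_j=L_{5i+1}$. Then $n_{j+1}\le L_{5i+2}$. Let $\mu$ be as in the statement. Applying (3.2) to the indicator function of $[L_{5i},\infty)^s$, with $m=L_{5i}\mathbf 1$, shows that $\mu$ gives mass $O(\eta)$ to the complement of $R_i$. Average (3.11) with respect to $\mu$ and use (3.4). We obtain (3.3) with error $O(\delta+\eta)$, which is at most $\varepsilon^2$ by the choice of $\delta$. □

### 3.3 Strong convergence theorems

An *almost periodic weight* is a nonzero function $\omega:\mathbb Z^s\to[0,\infty)$ that is a uniform limit of trigonometric polynomials. We use three classical properties of such a function. It is bounded. For every $\eta>0$, every sufficiently large cube contains an $m$ with $\sup|\omega(\cdot+m)-\omega|\le\eta$. Its averages over cubes of side $L$ converge to a positive number as $L\to\infty$, uniformly in the position of the cube.

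By (3.2), $\sum_m\mu(m)\omega(m)>0$ when $\tau(\mu)$ is small. We then write $b_\omega(\mu)$ for the minimizer of $F_\mu$.

**Theorem 3.4** *Let $C$ be a closed convex subset of a complete Euclidean building. Let $T_1,\dots,T_s:C\to C$ be commuting asymptotically nonexpansive mappings, and let $x\in C$ have a bounded orbit. Then:*

(1) *For every almost periodic weight $\omega$ there is $q_\omega\in C$ such that $d(b_\omega(\mu),q_\omega)\to0$ as $\tau(\mu)\to0$.*

(2) *For $\omega\equiv1$, the limit $q=Qx$ is a common fixed point of $T_1,\dots,T_s$. In particular,*

$$
\lim_{L\to\infty}\ \sup_{k\in\mathbb N^s}\ d\Big(\arg\min_{z\in X}\sum_{m\in k+Q_L}d^2(T^mx,z),\ q\Big)=0.\tag{3.12}
$$

(3) *$Q$ is a nonexpansive retraction of $C$ onto the set of common fixed points, and $QT_i=T_iQ=Q$ for all $i$.*

*Proof* (1) We may assume $D>0$. Multiplying $\omega$ by a constant does not change the barycenters, so we may assume that its limiting average is $2$. Given $\varepsilon>0$, take $\eta$ and $K$ from Theorem 3.3. The mapping $T^m$ is $(1+\eta)$-Lipschitz once all coordinates of $m$ are large. Together with the properties of $\omega$, this shows that the data are $(\eta,g)$-regular for some integer $g$.

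For large $n$, put $E_n=\{b_\omega(\mu):\tau(\mu)\le1/n\}$. These sets are nonempty and decreasing. Suppose that they all have diameter greater than $2\varepsilon D$. Start with a large $n_0\ge g$. Given $n_j$, choose two means with $\tau\le1/n_j$ whose barycenters are more than $2\varepsilon D$ apart. Then choose $n_{j+1}\ge2n_j$ so that $[0,n_{j+1}]^s$ contains both supports. The resulting sequence contradicts Theorem 3.3. Thus $\operatorname{diam}E_n\to0$, and (1) follows by completeness.

(2) Formula (3.12) is a special case of (1). Let $T_i^n$ be $(1+\nu_n)$-Lipschitz, and put $m=ne_i$. In the notation of the preceding proof, (2.2) gives

$$
v_{m,L}+d^2(T_i^nb_{0,L},b_{m,L})\le(1+\nu_n)^2v_{0,L}.
$$

As $L\to\infty$, both barycenters tend to $q$, and $v_{m,L}-v_{0,L}\to0$. Hence

$$
d^2(T_i^nq,q)\le\big((1+\nu_n)^2-1\big)D^2.
$$

So $T_i^nq\to q$, and $T_iq=q$ by continuity.

(3) The mappings $T^m$ are uniformly Lipschitz, so all orbits are bounded and $Q$ is defined on $C$. It fixes the common fixed points, and $QT_i=Q$ by (3.12). The $W_1$-estimate for barycenters, applied on the cubes $L\mathbf 1+Q_L$ as $L\to\infty$, gives $d(Qx,Qx')\le d(x,x')$. □

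**Theorem 3.5** *In Theorem 3.4, suppose that $T_1,\dots,T_s$ are nonexpansive. Let $D$ be the diameter of the orbit, and let $\sigma_n$ be the unweighted barycenter of $(T^mx)_{m\in Q_n}$. If $0<\varepsilon<1$ and*

$$
a_1<a_1'\le a_2<a_2'\le\dots\le a_k<a_k',\qquad d(\sigma_{a_i},\sigma_{a_i'})>\varepsilon D\quad(1\le i\le k),
$$

*then $k$ is bounded by a constant depending only on $\varepsilon$, $s$ and $W$.*

*Proof* For $a<a'$, the $W_1$-estimate gives $d(\sigma_a,\sigma_{a'})\le(1-(a/a')^s)D$. So $a_i'/a_i>\exp(\varepsilon/s)$ for each $i$.

Put $h=\lceil s/\varepsilon\rceil$, and take $K$ from Theorem 3.3 for $\varepsilon/2$ and $M=1$. If $k\ge Kh$, put $n_0=a_1$ and $n_j=a'_{jh}$ for $1\le j\le K$. Then $n_{j+1}\ge2n_j$, and each interval $[n_j,n_{j+1}]$ contains one of the pairs $a_i,a_i'$. But by Theorem 3.3 with $g=1$, on one of these intervals all $\sigma_n$ lie within $\varepsilon D/2$ of a single point. Hence $k<Kh$. □

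The means (1.3) require only one geodesic interpolation per step. We treat them by a block argument of the kind used for inductive means in [25].

**Theorem 3.6** *Let $C$ be a closed convex subset of a complete Euclidean building, let $T:C\to C$ be asymptotically nonexpansive, and let $\{T^nx\}$ be bounded. Then the sequences (1.2) and (1.3) both converge strongly to the fixed point $q=Qx$. If also $d(T^nx,T^{n+1}x)\to0$, then $T^nx\to q$.*

*Proof* The assertion about (1.2) is contained in (3.12). Put $x_n=T^nx$ and $c_n=d^2(x_n,q)-d^2(x_n,u_n)$. By (2.1),

$$
(n+1)d^2(u_{n+1},q)\le n\,d^2(u_n,q)+c_n+\frac{D^2}{n+1}.\tag{3.13}
$$

Given $\varepsilon>0$, choose $L$ with $d(b_{k,L},q)\le\varepsilon$ for all $k$. Since $d(u_n,u_k)\le LD/k$ for $1\le k\le n<k+L$,

$$
\frac1L\sum_{n=k}^{k+L-1}c_n\le F_{k,L}(q)-F_{k,L}(u_k)+\frac{2LD^2}k\le2D\varepsilon+\frac{2LD^2}k.
$$

Summing (3.13) gives $\limsup d^2(u_n,q)\le2D\varepsilon$. Thus $u_n\to q$.

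If $d(x_n,x_{n+1})\to0$, then $d(x_k,b_{k,L})\to0$ as $k\to\infty$ for each fixed $L$. So $x_k\to q$ by (3.12). □

**Corollary 3.7** *Let $C$ be a nonempty closed convex subset of a complete Euclidean building, and let $f:C\to(-\infty,\infty]$ be proper, convex and lower semi-continuous. Let $R,S,T:C\to C$ be nonexpansive, not necessarily commuting. Let $x_{n+1}=Gx_n$ be the iteration (1.1) with $R,S,T$ in place of their powers and with constant parameters $\lambda>0$ and $\alpha,\beta,\gamma\in[0,1]$.*

(1) *If $\{x_n\}$ is bounded, then its Karcher means and its inductive means converge strongly to a fixed point of $G$.*

(2) *If $\alpha,\beta,\gamma\in(0,1)$ and some minimizer of $f$ is fixed by $R$, $S$ and $T$, then $\{x_n\}$ converges strongly to such a minimizer.*

*Proof* The resolvent $J_\lambda$ is nonexpansive, and its fixed points are the minimizers of $f$. For each minimizer $p$, it satisfies $d^2(J_\lambda x,p)\le d^2(x,p)-d^2(x,J_\lambda x)$ (see [4, Section 2]). By convexity of the metric, $G$ is nonexpansive. So (1) follows from Theorem 3.6.

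In case (2), let $p$ be a common solution. By (2.1), there is $c>0$ such that

$$
d^2(x_{n+1},p)\le d^2(x_n,p)-c\big[d^2(x_n,z_n)+d^2(z_n,Rz_n)+d^2(w_n,Sw_n)+d^2(y_n,Ty_n)\big].
$$

So $\{x_n\}$ is bounded, the bracket tends to zero, and $d(x_n,x_{n+1})\to0$. By Theorem 3.6, $\{x_n\}$ converges. By continuity, its limit is fixed by $J_\lambda$, $R$, $S$ and $T$. □

*Remark 3.8* Within the class of buildings, Theorem 3.4 removes the local compactness required in [14], and it gives strong convergence where [12, 13] give Δ-convergence. Unlike the strong convergence theorems of [4], it uses no semi-compactness, error bound or summability of $\{\nu_n\}$. We make no claim for the larger class of asymptotically quasi-nonexpansive mappings considered there. The bound in Theorem 3.5 comes from Ramsey's theorem, and we have not tried to optimize it.

## 4 Examples

The first example shows that the orbits in Theorem 3.4 need not be relatively compact, and that the restriction to finitely many mappings is needed.

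*Example 4.1* Let $X$ be the spider made of half-lines numbered $0,1,2,\dots$ and glued at a point $o$. It is a building of rank one. Let $p_k$ be the point of leg $k$ at distance $1$ from $o$.

The mapping that sends leg $k$ isometrically onto leg $k+1$ has the orbit $\{p_k\}$, which has no convergent subsequence. Its Karcher means equal $o$ for $n\ge2$.

Now let $T_k$ send leg $i$ isometrically onto leg $\max\{i,k\}$. These mappings are nonexpansive and satisfy $T_kT_l=T_{\max\{k,l\}}$, so they form a commutative semigroup. The Dirac mass at $T_k$ is invariant under multiplication by $T_l$ as soon as $k\ge l$. Nevertheless, the corresponding barycenters $T_kp_0=p_k$ do not converge.

The second example shows that finite dimension cannot replace the building structure. It is an intrinsic version of the spiral constructions in Hilbert space [26, 27].

*Example 4.2* Let $Y$ be the Euclidean cone over $\mathbb R$, with polar coordinates $(r,\phi)$. It is a complete two-dimensional CAT(0) space. Put

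$$
g(\phi)=\exp(-e^\phi),\qquad h=-g'=e^\phi g,\qquad f(r,\phi)=r\,g(\phi).
$$

Since $g+g''=(1-e^\phi+e^{2\phi})g>0$, the function $f$ is convex on every sector of angle less than $\pi$. Since $g>0$, it is also convex along geodesics through the apex. So $f$ is convex, and it is $1$-Lipschitz because $g^2+h^2\le1$.

Let $x_k=(r_k,\phi_k)$ be the orbit of $x_0=(6,\log4)$ under the nonexpansive mapping $J_1$, and put $\psi_k=\phi_{k+1}-\phi_k$. The definition of $J_1$ gives $d(x_k,x_{k+1})\le2$. As long as $r_k\ge3$, the step therefore takes place inside a Euclidean disc, and the first order condition reads

$$
r_k\cos\psi_k=r_{k+1}+g(\phi_{k+1}),\qquad r_k\sin\psi_k=h(\phi_{k+1}).
$$

Thus $0<\psi_k<\pi/2$ and $\sin\psi_k\le h(\phi_{k+1})\le e^{-\phi_{k+1}}$. Using $\cos\psi_k\ge1-\sin^2\psi_k$, we get

$$
1\ge\frac{r_{k+1}}{r_k}=\cos\psi_k-e^{-\phi_{k+1}}\sin\psi_k\ge1-2\big(e^{-\phi_k}-e^{-\phi_{k+1}}\big).
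$$

By induction, $r_k\ge6(1-2e^{-\phi_0})=3$ for all $k$. So $r_k$ decreases to a limit that is at least $3$, and

$$
h(\phi_{k+1})/6\le\psi_k\le h(\phi_{k+1}).
$$

It follows that $\phi_k\to\infty$. The orbit is bounded and has no convergent subsequence.

Fix $\varepsilon>0$ and let $n$ be large. Since $h$ decreases on $[0,\infty)$, at most $1+6\phi_n/h(\phi_n-2\varepsilon)$ indices satisfy $\phi_k\le\phi_n-2\varepsilon$, whereas $n\ge\varepsilon/h(\phi_n-\varepsilon)$. The first number is therefore $o(n)$. Consequently,

$$
d(\sigma_n,x_n)\le\frac1n\sum_{k<n}d(x_k,x_n)\to0,
$$

and the Karcher means have no convergent subsequence either.
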